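# Tensor-Product B-Splines in a Partly Linear Model with Proportionally Many Basis Functions

Claude

*Autonomous unpublished manuscript*

The nonparametric part of a partly linear model need not be estimated consistently for the linear part to be estimated well. Consider a random sample from $Y_i=X_i^\top\beta_0+g_0(T_i)+e_i$, where $T_i\in[0,1]^q$ and the errors are independent of the covariates. We study the M-type regression spline built from $K$ tensor-product B-splines on uniform knots. We assume that $E(X_i\mid T_i)$ has smoothness greater than $q/2$, together with regularity conditions that include a continuous error density. For convex losses with a bounded score, such as the quantile and Huber losses, we prove that the estimate of $\beta_0$ is root-$n$ consistent and asymptotically normal when $K/n\to\kappa\in(0,\infty)$, provided that the errors have a finite mean and a positive density. The function $g_0$ only has to be integrable. Every $\kappa$ is allowed if $q\le2$ or the loss is differentiable; otherwise at most countably many values are excluded. The covariance depends on the design, and we estimate it consistently without estimating a density. For the number of knots used by He and Shi (1996), the same method gives their limit law for smoothness $r>q/2$, in place of $r>3q/2$, or $r>q$ for Lipschitz scores.

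*Key words and phrases:* B-spline, M-estimator, many regressors, partly linear model, regression quantile, regression rank score.

## 1. INTRODUCTION

When a linear effect is adjusted for other covariates by a regression spline, a fine grid of knots protects against bias. A tensor-product grid uses up degrees of freedom quickly, however. Bivariate cubic splines with seven intervals in each direction already have 100 coefficients. It is therefore useful to have a distribution theory in which the number of spline coefficients is not negligible next to the sample size.

Let $(T_i,X_i,Y_i)$ be independent and identically distributed, with

$$Y_i=X_i^\top\beta_0+g_0(T_i)+e_i,\qquad 1\le i\le n. \tag{1.1}$$

Here $X_i\in R^p$, $T_i\in[0,1]^q$, and $e_i$ is independent of $(T_i,X_i)$. He and Shi (1996) fitted this model by minimizing a convex loss over $\beta$ and a space of $K$ tensor-product B-splines. They took $g_0$ and $\zeta(t)=E(X_1\mid T_1=t)$ to have smoothness $r$, and chose $K$ of order $n^{q/(2r+q)}$. Their Theorem 3.2 and the remark following it give asymptotic normality of $\hat\beta$ if $r>3q/2$, or if $r>q$ and the score is Lipschitz. For quantile regression this forces $K=o(n^{1/4})$.

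Much more is known for least squares. Donald and Newey (1994) treated $K/n\to0$. Cattaneo, Jansson and Newey (2018) allowed $K$ to be proportional to $n$, for designs of full rank whose leverages stay away from one. Theirs is the result closest to ours, and it rests on the explicit form of the estimator.

For series quantile regression, see Chao, Volgushev and Cheng (2017) and Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019). Cattaneo, Feng and Shigida (2025) weakened the growth conditions in the nonparametric problem, but for quantile regression on splines they still require $K^2/n\to0$, up to logarithms. Chiang and Wu (2026) allow many more nuisance parameters in panel quantile regression. There the profiled criterion is a sum of independent terms, and the number of observations per nuisance parameter diverges.

M-estimation with proportionally many regressors has been studied for Gaussian designs by El Karoui, Bean, Bickel, Lim and Yu (2013) and Bellec, Shen and Zhang (2022), among others. Lei, Bickel and El Karoui (2018) considered fixed designs with smooth, strongly convex losses. None of these results covers a quantile spline with a bounded number of observations per cell. Its design matrix is sparse and rank deficient, a positive fraction of its leverages equal one, and neighboring cells are coupled.

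The present paper proves asymptotic normality in this situation, for convex losses with a bounded score and under the conditions of Theorem 3.1. No symmetry is assumed, $K$ may exceed $n$, and $g_0$ need not be smooth. The essential step is to show that smoothing the loss slightly changes the dual variables of the fit only slightly, uniformly in large $n$. The profiled criterion is then locally quadratic even though the fitted surface is inconsistent. When $K/n\to0$ the classical covariance reappears, and the smoothness needed in the theorem of He and Shi drops to $r>q/2$. Unlike them, we assume throughout that the error density is continuous on the whole line, with a mild tail condition.

Section 2 defines the estimator and its dual variables, and Section 3 states the limit theorems. Section 4 describes the values of $\kappa$ that are excluded in higher dimensions. Section 5 constructs tests and shows that the usual correction for degrees of freedom can fail. All proofs are in the Appendix.

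## 2. M-TYPE REGRESSION SPLINES AND THEIR SCORES

For $s>0$, let $C_s$ be the class of functions on $[0,1]^q$ whose partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$.

Fix an order $m\ge2$, and divide each axis into $M=M_n$ equal intervals by simple knots. This gives $M^q$ cells and $K=(M+m-1)^q$ tensor-product B-splines. On any cell, exactly $d=m^q$ of them are nonzero. They form a basis of the space $\mathcal P$ of polynomials of degree less than $m$ in each variable.

Let $\mathcal S\subset R^n$ be the space of vectors $(g(T_1),\dots,g(T_n))^\top$ with $g$ a spline, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. We use the same letter for a spline and its vector of values. Write $\mathbf T=(T_1,\dots,T_n)$, and let $Y$, $e$ and $X$ have rows $Y_i$, $e_i$ and $X_i^\top$. For a convex loss $\rho$, put

$$F(y)=\min_{g\in\mathcal S}\sum_{i=1}^n\rho(y_i-g_i),\qquad y\in R^n. \tag{2.1}$$

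The estimate $\hat\beta$ is any measurable minimizer of $F(Y-X\beta)$.

The function $F$ is convex, so its gradient $\psi(y)$ exists for almost every $y$. It is constant along $\mathcal S$. If $g$ attains the minimum at $y$, then $F(z)\le\sum\rho(z_i-g_i)$ with equality at $z=y$. Hence

$$\psi(y)\perp\mathcal S,\qquad \psi_i(y)\in\partial\rho(y_i-g_i), \tag{2.2}$$

where $\partial$ denotes the subdifferential. We call the $\psi_i(y)$ *scores*. For the quantile loss they are, up to location and scale, the regression rank scores of Gutenbrunner and Jurečková (1992).

## 3. ASYMPTOTIC RESULTS

We begin with the covariates. Put $V_i=X_i-\zeta(T_i)$, $\Sigma(t)=\mathrm{Var}(X_1\mid T_1=t)$ and $\Sigma=E\Sigma(T_1)$.

CONDITION 1. The density $w$ of $T_1$ lies between two positive constants on $[0,1]^q$.

CONDITION 2. The components of $\zeta$ belong to $C_s$, where $q/2<s\le m$. The function $\Sigma(t)$ is bounded and $\Sigma$ is nonsingular.

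For a function $f$ on the line, let $\|f\|_*=\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|f|$.

CONDITION 3. The error density $f$ is continuous and $\|f\|_*<\infty$.

Any continuous density that is eventually monotone in both tails satisfies Condition 3. Let $\Psi$ be the right derivative of $\rho$.

CONDITION 4. The loss is convex, $\sup_x\{\Psi(x+1)-\Psi(x)\}<\infty$, and $E\Psi(e_1)=0$. Moreover, $a_0=\int f\,d\Psi>0$ and $b_0=E\Psi^2(e_1)<\infty$.

The next condition is used only when the knots are numerous.

CONDITION 5. The score $\Psi$ is bounded, $E|e_1|<\infty$, and $E|g_0(T_1)|<\infty$.

The classical covariance is $\sigma^2\Sigma^{-1}$ with $\sigma^2=b_0/a_0^2$. With many knots, $a_0$ and $b_0$ are replaced by

$$a_i=E\Big\{\int f(x)\,d_x\psi_i(e_1,\dots,e_{i-1},x,e_{i+1},\dots,e_n)\Bigm|\mathbf T\Big\},\qquad b_i=E\{\psi_i(e)^2\mid\mathbf T\}.$$

In the integral, $\psi_i$ is the right partial derivative of $F$, which is nondecreasing in $x$. Define

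$$A_n=\frac1n\sum_{i=1}^na_i\Sigma(T_i),\qquad B_n=\frac1n\sum_{i=1}^nb_i\Sigma(T_i),\qquad \Omega_n=A_n^{-1}B_nA_n^{-1}.$$

THEOREM 3.1. *Assume Conditions 1–5, that $f>0$ everywhere, and that $K/n\to\kappa\in(0,\infty)$. If $q\ge3$ and $\rho$ is not differentiable, assume also that $\kappa$ lies outside the at most countable set $\mathcal E$ of Section 4. Then, with probability tending to one, the eigenvalues of $A_n$ and $B_n$ lie between two positive constants. Furthermore,*

$$\sqrt n(\hat\beta-\beta_0)=A_n^{-1}\frac1{\sqrt n}\sum_{i=1}^nV_i\psi_i(e)+o_p(1) \tag{3.1}$$

*and*

$$\Omega_n^{-1/2}\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_p). \tag{3.2}$$

As in the least squares theorem of Cattaneo, Jansson and Newey (2018), the matrix $\Omega_n$ depends on the design and is not asserted to converge. With fewer knots the limit is the familiar one.

THEOREM 3.2. *Assume Conditions 1–4 and one of the following:*

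(a) *Condition 5 holds, $K/n\to0$, and $\sqrt n\,M^{-s}\to0$;*

(b) *$\Psi$ is bounded, $K\log n/n\to0$, $g_0\in C_r$ with $0<r\le m$, and $\sqrt n\,M^{-r-s}\to0$;*

(c) *$K^2/n\to0$, $g_0\in C_r$ with $q/2<r\le m$, and $\sqrt n\,M^{-r-s}\to0$.*

*Then*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\sigma^2\Sigma^{-1}). \tag{3.3}$$

*Remark.* Take $s=r$ and $M$ of order $n^{1/(2r+q)}$, as He and Shi do. Then (c) holds whenever $q/2<r\le m$, whether or not $\Psi$ is bounded. In the bivariate case, their requirement $r>3$, or $r>2$ for Lipschitz scores, becomes $r>1$. We need neither a third moment of $X_1$ nor a Lipschitz error density. On the other hand, their conditions do not imply Condition 3.

The bias condition $\sqrt n\,M^{-r-s}\to0$ is the one that Cattaneo, Jansson and Newey use. For least squares they do not need $s>q/2$, and we claim no improvement for that loss.

## 4. THE EXCEPTIONAL SET IN HIGHER DIMENSIONS

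The set $\mathcal E$ concerns only the geometry of the design. Consider splines of order $m$ on $R^q$ with integer knots, and a locally finite set $\Xi\subset R^q$. We classify the unit cells as follows.

- A cell is *loose* if some compactly supported spline vanishes on $\Xi$ but not identically on the cell.
- A cell is *rigid* if, for some bounded set $B$, every spline that vanishes on $\Xi\cap B$ vanishes on the cell.
- A cell is *undecided* if it is neither loose nor rigid.

No cell is both loose and rigid. Let $\theta(\lambda)$ be the probability that a given cell is undecided when $\Xi$ is a Poisson process of intensity $\lambda$. Near $t$, the rescaled design has intensity about $w(t)/\kappa$. We therefore put

$$\mathcal E=\{\kappa>0:\ \theta(w(t)/\kappa)>0\text{ on a set of }t\text{ of positive measure}\}.$$

This set depends only on $q$, $m$ and $w$.

PROPOSITION 4.1. *The set $\mathcal E$ is at most countable. It is empty if $q\le2$.*

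The second assertion compares a boundary effect of order $L^{q-1}$ with a fluctuation of order $L^{q/2}$ in a cube of side $L$. This is the mechanism by which Aizenman and Wehr (1990) excluded first-order phase transitions in planar disordered systems. Our perturbation of size $1/L$ is in the spirit of Chatterjee (2018). For $q\ge3$ we do not know whether $\mathcal E$ can be nonempty, or whether (3.2) can fail on it.

## 5. IMPLEMENTATION OF LARGE SAMPLE TESTS

5.1. *A Covariance Estimate.* We estimate the curvature by differencing the profiled criterion, as Murphy and van der Vaart (1999) did for profile likelihoods. Let $\iota_j$ denote the $j$th unit vector, and put

$$\hat\Delta(u)=F(Y-X\hat\beta-Xu/\sqrt n)-F(Y-X\hat\beta),\qquad \hat A_{jk}=\hat\Delta(\iota_j+\iota_k)-\hat\Delta(\iota_j)-\hat\Delta(\iota_k).$$

Following Le Cam's discretization device, let $\bar\beta$ be a point of $n^{-1/2}\mathbb Z^p$ nearest to $\hat\beta$, and put $\hat\psi=\psi(Y-X\bar\beta)$. Let $\hat\zeta$ be any estimate based on $(X,\mathbf T)$ such that $n^{-1}\sum|\hat\zeta(T_i)-\zeta(T_i)|^2=o_p(1)$. A least squares spline with about $\sqrt n$ coefficients will do. Set

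$$\hat B=\frac1n\sum_{i=1}^n\hat\psi_i^2\{X_i-\hat\zeta(T_i)\}\{X_i-\hat\zeta(T_i)\}^\top,\qquad\hat\Omega=\hat A^{-1}\hat B\hat A^{-1}.$$

COROLLARY 5.1. *Under the conditions of either Theorem 3.1 or Theorem 3.2,*

$$\hat\Omega^{-1/2}\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_p).$$

The same Wald test of a linear hypothesis is thus valid in all the cases of Section 3.

5.2. *Degrees of Freedom.* The test in Corollary 3.1 of He and Shi (1996) uses the covariance $\sigma^2\hat\Sigma_n^{-1}$, where $\hat\Sigma_n=n^{-1}X^\top(I-\Pi)X$. This already allows for the degrees of freedom spent on the spline. For median regression that allowance can be too small.

PROPOSITION 5.1. *Assume the conditions of Theorem 3.1, with $\rho(x)=|x|$, $f(x)=\frac12\exp(-|x|)$ and $\Sigma(t)\equiv\Sigma$. For some $c>0$, with probability tending to one,*

$$\Omega_n\ge(1+c)\sigma^2\hat\Sigma_n^{-1}\ge(1+c)^2\sigma^2\Sigma^{-1}.$$

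Consequently (3.3) does not extend to $\kappa>0$. In this example the classical test rejects a true hypothesis too often, even asymptotically.

## APPENDIX: PROOFS OF MAIN RESULTS

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. Positive constants $c$ and $C$ may change from line to line. The symmetrization, contraction, Vapnik–Chervonenkis, Efron–Stein and bounded differences inequalities are used in their standard forms; see Boucheron, Lugosi and Massart (2013).

By Condition 4, $\Psi$ takes both signs. We may therefore assume $\min\rho=0$, and we have $\rho(x)\ge c|x|-C$. Suppose that $\varphi$ is nondecreasing, with increments at most $C$ over unit intervals, and that $\|f_0\|_*<\infty$. Then

$$\sup_v\int|f_0(x-v)|\,d\varphi(x)\le C\|f_0\|_*,\qquad \int f_0(x)\{\varphi(x+t)-\varphi(x)\}\,dx=\int_0^t\!\!\int f_0(x-v)\,d\varphi(x)\,dv, \tag{6.1}$$

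the identity being Fubini's theorem. In particular, $E\Psi(e_1+t)=a_0t+o(t)$. Also, $\omega_i(t)=\Psi(e_i+t)-\Psi(e_i-t)$ satisfies $E\omega_i(t)\le Ct$ for $t\ge0$.

A function in $C_s$ with $s\le m$ is uniformly within $CM^{-s}$ of a spline (Schumaker, 1981, Chapter 12). Smooth functions are dense in $L_1$, and $M\to\infty$ in all our cases. We can thus choose nonrandom splines $g^*$ and $\zeta^*$ such that $R_i=(g_0-g^*)(T_i)$ and $Q_i=(\zeta-\zeta^*)(T_i)$ satisfy

$$|Q_i|\le CM^{-s},\qquad E|R_1|\to0.$$

In cases (b) and (c) we also arrange that $|R_i|\le CM^{-r}$. Let $R$, $V$ and $Q$ have rows $R_i$, $V_i^\top$ and $Q_i^\top$. Then

$$Y-X(\beta_0+u/\sqrt n)\equiv e+R-(V+Q)u/\sqrt n\pmod{\mathcal S}. \tag{6.2}$$

Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the sample. Call $\delta\in R^n$ *admissible* if $\delta_i=\delta^{(n)}(T_i,X_i,U_i)$ for a nonrandom function $\delta^{(n)}$, and

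$$|\delta_i|\le|R_i|+Cn^{-1/2}(1+|X_i|).$$

Since $e$ has a density and is independent of $(\mathbf T,\delta)$, the gradient $\psi(e+\delta)$ exists almost surely.

The first lemma describes the scores when $K/n\to0$.

LEMMA 6.1. *Assume the conditions of Theorem 3.2. Let $\delta$ be admissible, let $\hat g$ attain (2.1) at $y=e+\delta$, and put $\xi_i=\Psi(e_i)-\psi_i(y)$. Then $|\xi|_1=o_p(n)$. In cases (b) and (c), $|\xi|_1=O_p(\sqrt nD)$, where $D^2=K+nM^{-2r}$. In case (c), $|\hat g|_\infty=o_p(1)$.*

*Proof.* Put $v=\hat g-\delta$. By (2.2), $\xi_iv_i\ge0$, and $|\xi_i|\le\omega_i(t)$ whenever $|v_i|<t$.

*Case (a).* Let $\mu(t)=E\rho(e_1-t)$ and $\mu_L(t)=E\min\{\rho(e_1-t),L\}$. The convex function $\mu$ has its unique minimum at zero. Comparison with the zero spline gives

$$n^{-1}\sum\rho(e_i-v_i)\le\mu(0)+o_p(1).$$

We have $\min(\rho,L)=\int_0^L1\{\rho>z\}\,dz$, and each set $\{\rho>z\}$ is a union of two disjoint half-lines. For fixed thresholds $z_i$, the sets $\{i:g_i>z_i\}$, $g\in\mathcal S$, have VC dimension at most $K$, and likewise with the inequality reversed. Conditionally on $(\mathbf T,\delta)$, it follows that

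$$E\sup_{g\in\mathcal S}\Big|\sum_i\big[\min\{\rho(y_i-g_i),L\}-\mu_L(g_i-\delta_i)\big]\Big|\le CL\sqrt{nK}.$$

Hence $n^{-1}\sum\mu_L(v_i)\le\mu(0)+o_p(1)$ for each $L$. As $L\to\infty$, $\min\{\mu_L,\mu(0)+1\}$ tends uniformly to $\min\{\mu,\mu(0)+1\}$. Indeed, for large $L$ both are constant outside a fixed compact set, on which Dini's theorem applies. Thus, for every $t>0$, only $o_p(n)$ indices have $|v_i|\ge t$. Since $|\xi_i|\le\omega_i(t)+C1\{|v_i|\ge t\}$, the claim follows.

*Cases (b) and (c).* The matrix Chernoff bound (Tropp, 2012) shows that, on a given cell,

$$\sum_{T_i\in\text{cell}}h(T_i)^2\ge c(n/K)\sup_{\text{cell}}h^2\quad\text{for all }h\in\mathcal P,$$

except with probability at most $d\exp(-cn/K)$. So with probability tending to one,

$$\max_i\Pi_{ii}\le CK/n,\qquad|\delta|_\infty\le1,\qquad|\delta|^2\le CD^2.$$

We condition on $(\mathbf T,\delta)$ in this event.

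As in Padilla and Chatterjee (2022), we localize with $H(g)=\sum\min(g_i^2,|g_i|)$. Fix $L$ and let $\mathcal G=\{g\in\mathcal S:H(g)\le L^2D^2\}$. Separating the coordinates with $|g_i|\le1$ from the others gives

$$\sup_{g\in\mathcal G}|z^\top g|\le LD|\Pi z|+L^2D^2|\Pi z|_\infty,\qquad z\in R^n. \tag{6.3}$$

In case (c) we have $KD^2/n\to0$. Taking $z=\iota_i$ then shows that $\sup_{\mathcal G}|g|_\infty\to0$, so the last term of (6.3) can be dropped for large $n$.

Now let $z$ be a Rademacher vector or the vector $\Psi(e)$ with entries $\Psi(e_i)$. Then $E|\Pi z|\le C\sqrt K$. In case (b), Hoeffding's inequality also gives $E|\Pi z|_\infty\le C(K\log n/n)^{1/2}\to0$. In both cases,

$$E\sup_{g\in\mathcal G}|z^\top g|\le\{CL+o(1)\}D^2. \tag{6.4}$$

Put $\phi_i(t)=\rho(e_i-t)-\rho(e_i)+t\Psi(e_i)$, so that $c\min(t^2,|t|)\le E\phi_i(t)\le Ct^2$. The criterion can be written as

$$J(g)=\sum\{\rho(y_i-g_i)-\rho(y_i)\}=\sum\{\phi_i(g_i-\delta_i)-\phi_i(-\delta_i)\}-\Psi(e)^\top g.$$

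Hence $EJ(g)\ge cH(g)-CD^2$. On $\mathcal G$, the functions $\phi_i(g_i-\delta_i)$ are Lipschitz in $g_i$ with a fixed constant. Symmetrization, contraction and (6.4) give $E\sup_{\mathcal G}|J-EJ|\le\{CL+o(1)\}D^2$.

If $\hat g\notin\mathcal G$, convexity yields a multiple $g$ of $\hat g$ with $H(g)=L^2D^2$ and $J(g)\le0$. For large $L$ this has probability at most $C/L+o(1)$. Thus $H(\hat g)=O_p(D^2)$. This proves the last assertion of the lemma, and by (6.4) it gives $\Psi(e)^\top\hat g=O_p(D^2)$.

Finally, for every $t\ge0$,

$$t|\xi_i|\le\xi_iv_i+t\omega_i(t). \tag{6.5}$$

With $t=2|\delta_i|$, this yields $|\xi^\top\delta|\le\frac12\xi^\top v+O_p(D^2)$. By (2.2), $\xi^\top v=\Psi(e)^\top\hat g-\xi^\top\delta$, so $\xi^\top v=O_p(D^2)$. Summing (6.5) with $t=D/\sqrt n$ gives $|\xi|_1=O_p(\sqrt nD)=o_p(n)$. ∎

We turn to proportionally many knots, starting with the design.

*Proof of Proposition 4.1.* Evaluate at the points of $\Xi\cap[0,L]^q$ the space of all splines, and also the span of the B-splines supported in $[0,L]^q$. Let $\Gamma_L(\Xi)$ be the rank of the first evaluation map minus the rank of the second. For integers $L\ge m$,

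$$0\le\Gamma_L\le(L+m-1)^q-(L-m+1)^q\le CL^{q-1}.$$

Adding a point $t$ raises one of these ranks exactly when the corresponding space contains a function that vanishes at the old points but not at $t$. Therefore $\Gamma_L$ cannot decrease, and it increases by one for almost every $t$ in an undecided cell. It follows that

$$\nu_L=L^{-q}\int_{[0,L]^q}\{\Gamma_L(\Xi\cup\{t\})-\Gamma_L(\Xi)\}\,dt$$

is at least the fraction of undecided cells in the cube. Note that $\nu_L$ depends only on $\Xi\cap[0,L]^q$. Differentiating the Poisson series gives $(d/d\lambda)E_\lambda\Gamma_L=L^qE_\lambda\nu_L$, and so

$$\int_0^\infty E_\lambda\nu_L\,d\lambda\le C/L. \tag{6.6}$$

Since $E_\lambda\nu_L\ge\theta(\lambda)$, we obtain $\theta=0$ almost everywhere. Moreover, $\theta(\lambda)=P_\lambda(\text{not loose})-P_\lambda(\text{rigid})$ is a difference of nondecreasing functions. It vanishes at their common continuity points, so $\{\theta>0\}$ is countable. If $\kappa\in\mathcal E$, then $w=\kappa\lambda$ on a set of positive measure for some $\lambda\in\{\theta>0\}$. Only countably many level sets of $w$ have positive measure. Hence $\mathcal E$ is countable.

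Let $q\le2$ and suppose that $\theta(\lambda)>0$. By the ergodic theorem, $P_\lambda\{\nu_L<\theta(\lambda)/2\}\to0$. Fix $x>0$. On the cube, the likelihood ratio of intensity $\lambda+x/L$ to intensity $\lambda$ has second moment $\exp(L^{q-2}x^2/\lambda)$, which is bounded in $L$. By the Cauchy–Schwarz inequality, $P_{\lambda+x/L}\{\nu_L<\theta(\lambda)/2\}\to0$. Fatou's lemma now gives $\int_0^\infty E_{\lambda+x/L}\nu_L\,dx\to\infty$, contrary to (6.6). ∎

From now on, $\mathcal C$ is one of the $M^q$ cells, chosen uniformly and independently of everything else.

LEMMA 6.2. *Assume Condition 1, and let $K/n\to\kappa\in(0,\infty)\setminus\mathcal E$. For every $\varepsilon>0$ there is an $L$ such that, for large $n$, with probability at least $1-\varepsilon$ one of the following holds:*

(i) *$\iota_i\in\mathcal S$ for every $i$ with $T_i\in\mathcal C$;*

(ii) *every spline $g$ satisfies $\sup_{\mathcal C}|g|\le L\sum|g(T_j)|$, the sum being over the $T_j$ within distance $L/M$ of $\mathcal C$.*

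*Proof.* Consider first a Poisson process $\Xi$ with $\theta(\lambda)=0$, and a fixed cell. The Mecke formula states that

$$E\sum_{t\in\Xi}\Phi(t,\Xi\setminus\{t\})=\lambda\int E\Phi(t,\Xi)\,dt\qquad\text{for }\Phi\ge0.$$

A nonzero polynomial vanishes only on a null set. So, almost surely, each point $t$ of $\Xi$ in the cell has one of two properties. Either the cell is rigid for $\Xi\setminus\{t\}$, and hence for $\Xi$, or some compactly supported spline vanishes on $\Xi\setminus\{t\}$ but not at $t$.

On a rigid cell, the restriction of a spline is a linear function of its values at finitely many points of $\Xi$. Thus, almost surely, there is an $L$ for which one of two events occurs: the rescaled form of (ii), or the rescaled form of (i) with splines supported within distance $L$ of the cell. These events increase with $L$ and depend only on the points within distance $L$.

Now rescale the design around $\mathcal C$ by the factor $M$. On any bounded set, its law converges in total variation to that of a Poisson process with random intensity $w(U)/\kappa$, where $U$ is uniform on $[0,1]^q$. This follows from the Poisson approximation to the binomial and the continuity of translation in $L_1$. Since $\theta(w(U)/\kappa)=0$ almost surely, the lemma follows. ∎

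We shall summarize the observations outside a cell by a convex function on $\mathcal P$, as in the cavity method of statistical physics. Identify the cell with $[0,1]^q$, and let $\mathrm{ev}_t$ be the functional $h\mapsto h(t)$ on $\mathcal P$. Let $G:\mathcal P\to R$ be convex, $t=(t_1,\dots,t_k)$ and $y\in R^k$. We say that $(h,z)\in\mathcal P\times R^k$ *solves* $(G,t,y)$ if

$$z_i\in\partial\rho(y_i-h(t_i))\quad(1\le i\le k),\qquad\sum_iz_i\,\mathrm{ev}_{t_i}\in\partial G(h). \tag{6.7}$$

The numbers $x_i=y_i-h(t_i)$ are its residuals. Adding the subgradient inequalities shows that $h$ attains

$$F_{G,t}(y)=\inf_{h\in\mathcal P}\Big\{G(h)+\sum_i\rho(y_i-h(t_i))\Big\}$$

and that $z\in\partial F_{G,t}(y)$. Convex functions are given the topology of locally uniform convergence. Relation (6.7) is then closed in all its arguments.

The following lemma says that suitable data in the cell can tell any two such functions apart.

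LEMMA 6.3. *Suppose that $\Psi$ is bounded, takes both signs, and has a jump. Let $G_0$ and $\tilde G_0$ be convex functions on $\mathcal P$ whose difference is not constant. Then there are an integer $k'$, a configuration $(t^0,y^0)$ of size $k'$, and $\varepsilon>0$ with the following property. For all $(G,\tilde G,t,y,\tilde y)$ near $(G_0,\tilde G_0,t^0,y^0,y^0)$, any solutions $(h,z)$ of $(G,t,y)$ and $(\tilde h,\tilde z)$ of $(\tilde G,t,\tilde y)$, with residuals $x$ and $\tilde x$, satisfy*

$$\sum_i(x_i-\tilde x_i)(z_i-\tilde z_i)\ge\varepsilon. \tag{6.8}$$

*Proof.* Let $\partial\rho(x_*)=[z_-,z_+]$ have length $l>0$. Let $\mathcal L$ be the closure of the set of finite sums $\sum\Psi(x_j)\mathrm{ev}_{t_j}$, where the $x_j$ are continuity points of $\Psi$.

A closed additive semigroup of $R$ that contains numbers of both signs is a group. The one generated by these values of $\Psi$ contains $z_-$ and $z_+$, and hence $l$. So $\mathcal L$ is a closed subgroup of the dual of $\mathcal P$, and it contains every $l\,\mathrm{ev}_t$. Its connected component at zero is a linear subspace. That subspace contains the connected set $\{l(\mathrm{ev}_t-\mathrm{ev}_{t'})\}$, which spans the functionals that vanish on constants. Therefore

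$$\mathcal L\supset\{\Lambda:\Lambda(1)\in l\mathbb Z\}. \tag{6.9}$$

Convex functions are locally Lipschitz and almost everywhere differentiable. There is thus an $h^0$ at which $G_0$ and $\tilde G_0$ are differentiable with different gradients. Choose $t_1^0,\dots,t_d^0$ whose evaluation functionals form a basis, and write

$$\nabla\tilde G_0(h^0)-\nabla G_0(h^0)=\sum_{i\le d}v_i\,\mathrm{ev}_{t_i^0}.$$

We may assume that $v_1\ne0$. Consider the open set

$$O=\{z\in(z_-,z_+)^d:\ z_1+v_1\notin[z_-,z_+]\}.$$

Because $d\ge2$, the sum $\sum z_i$ ranges over an interval longer than $l$ as $z$ ranges over $O$. By (6.9), $\nabla G_0(h^0)-\sum_{i\le d}z_i\mathrm{ev}_{t_i^0}\in\mathcal L$ for some $z\in O$. After a small change of $z$, this functional is exactly one of the finite sums that define $\mathcal L$. We obtain

$$\nabla G_0(h^0)=\sum_{i\le k'}z_i^0\,\mathrm{ev}_{t_i^0},$$

where $(z^0_1,\dots,z^0_d)\in O$ and, for $j>d$, $z_j^0=\Psi(x_j^0)$ at a continuity point $x_j^0$. Put $x_i^0=x_*$ for $i\le d$, and $y_i^0=h^0(t_i^0)+x_i^0$ for all $i$.

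Then $(h^0,z^0)$ solves $(G_0,t^0,y^0)$, and it is the only solution. Indeed, $z_1^0,\dots,z_d^0$ are interior to $\partial\rho(x_*)$, so the criterion at $h$ exceeds its minimum by at least $c\sum_{i\le d}|(h-h^0)(t_i^0)|$. Once $h=h^0$, (6.7) determines $z$.

Suppose that the conclusion fails for this configuration. Then there is a sequence of arguments tending to $(G_0,\tilde G_0,t^0,y^0,y^0)$, with solutions for which the sum in (6.8) tends to zero. Each term of that sum is nonnegative. By convexity and uniqueness, $h\to h^0$, and then $z\to z^0$.

For $i\le d$, $z_i$ eventually lies in a fixed compact subset of $(z_-,z_+)$. Thus $x_i=x_*$, and the $i$th term of the sum is at least $c|\tilde x_i-x_*|$. It follows that $\tilde x_i\to x_*$ for $i\le d$, and hence that $\tilde h\to h^0$.

By (6.7), any limit point of $\tilde z$ has coordinates $z_j^0$ for $j>d$. It therefore has coordinates $z_i^0+v_i$ for $i\le d$. Its first coordinate must also lie in $[z_-,z_+]$, which contradicts the definition of $O$. ∎

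For $\eta>0$, let $\rho_\eta(x)=\min_z\{\rho(z)+(x-z)^2/(2\eta)\}$ be the Moreau envelope of $\rho$. It is convex and differentiable, and

$$\rho_\eta'(x)\in\partial\rho(x-\eta\rho_\eta'(x)),\qquad\rho(x-\eta\rho'_\eta(x))\le\rho_\eta(x)\le\rho(x). \tag{6.10}$$

Let $\psi^\eta(y)$ be the vector of scores for the loss $\rho_\eta$. The next lemma is the main step.

LEMMA 6.4. *Under the conditions of Theorem 3.1, for every admissible $\delta$ and every positive sequence $\eta=\eta_n\to0$,*

$$E|\psi(e+\delta)-\psi^\eta(e)|_1=o(n).$$

*Proof.* Let $g$ be a spline fit to $y=e+\delta$ under $\rho$, and let $\tilde g$ be a spline fit to $e$ under $\rho_\eta$. Put

$$z=\psi(y),\quad\tilde z=\psi^\eta(e),\quad\tilde y=e-\eta\tilde z,\quad x=y-g,\quad\tilde x=\tilde y-\tilde g.$$

Then $z_i\in\partial\rho(x_i)$ and $\tilde z_i\in\partial\rho(\tilde x_i)$. Both $z$ and $\tilde z$ have bounded entries and are orthogonal to $\mathcal S$. Hence

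$$E\sum_i(x_i-\tilde x_i)(z_i-\tilde z_i)=E(\delta+\eta\tilde z)^\top(z-\tilde z)=o(n), \tag{6.11}$$

and each term on the left is nonnegative. If $\rho$ is differentiable, then $\Psi$ is uniformly continuous and (6.11) already proves the lemma. Assume from now on that $\Psi$ has a jump. Then $\kappa\notin\mathcal E$, by assumption or by Proposition 4.1.

*Step 1: Reduction to one cell.* Let $N$ be the number of design points in $\mathcal C$, and let $t$ list their rescaled positions. A subscript $\mathcal C$ selects the corresponding coordinates of a vector. Define

$$G(h)=\min\Big\{\sum_{T_j\notin\mathcal C}\rho(y_j-g'(T_j)):\ g'\text{ a spline equal to }h\text{ on }\mathcal C\Big\}.$$

Define $\tilde G$ in the same way from $\rho_\eta$ and $e$. Subtract constants so that $G(0)=\tilde G(0)=0$.

Both functions are convex and depend only on the observations outside $\mathcal C$. A change of $h$ can be made with the $d$ B-splines that are nonzero on $\mathcal C$. The Lipschitz constants of $G$ and $\tilde G$ are therefore at most $C$ times the number of design points in the supports of these B-splines. This number has bounded expectation, so $(G,\tilde G)$ is tight.

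For any spline $g'$, the subgradient inequality and $z\perp\mathcal S$ give

$$\sum_{T_j\notin\mathcal C}\{\rho(y_j-g'_j)-\rho(y_j-g_j)\}\ge\sum_{T_i\in\mathcal C}z_i(g'_i-g_i).$$

Thus $(g|_{\mathcal C},z_{\mathcal C})$ solves $(G,t,y_{\mathcal C})$. Similarly, $(\tilde g|_{\mathcal C},\tilde z_{\mathcal C})$ solves $(\tilde G,t,\tilde y_{\mathcal C})$.

We have $E|z_{\mathcal C}-\tilde z_{\mathcal C}|_1=M^{-q}E|z-\tilde z|_1$, and $EN^2$ is bounded. It therefore suffices to show, for each fixed $k\ge1$, that $z_{\mathcal C}-\tilde z_{\mathcal C}\to0$ in probability given $N=k$. By Condition 1, $P(N=k\mid\mathcal C)$ is bounded away from zero.

Condition on $N=k$, and pass to a subsequence along which $(G,\tilde G,t,e_{\mathcal C},z_{\mathcal C},\tilde z_{\mathcal C})$ converges in law. Both $y_{\mathcal C}-e_{\mathcal C}$ and $\tilde y_{\mathcal C}-e_{\mathcal C}$ tend to zero in probability.

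*Step 2: In the limit, $G=\tilde G$ almost surely.* Otherwise the support of the limit law contains a pair $(G_0,\tilde G_0)$ whose difference is not constant. Take $k'$, $(t^0,y^0)$ and $\varepsilon$ from Lemma 6.3.

Consider a sample of size $n'=n-k+k'$, with the same $M$, $\eta$ and $\delta^{(n)}$. The event $N=k'$ has probability bounded away from zero, uniformly in $\mathcal C$. Given this event and $\mathcal C$, there are $n-k$ observations outside the cell. They have the same law as the outside observations in the original sample given $N=k$ and $\mathcal C$. Hence $(G,\tilde G)$ falls in any fixed neighborhood of $(G_0,\tilde G_0)$ with probability bounded away from zero.

The $k'$ pairs $(t_i,e_i)$ inside the cell are conditionally independent of the outside observations. By Condition 1 and $f>0$, they fall in any fixed neighborhood of $(t^0,y^0)$ with conditional probability bounded away from zero. Again $y_{\mathcal C}-e_{\mathcal C}$ and $\tilde y_{\mathcal C}-e_{\mathcal C}$ are $o_p(1)$. By Lemma 6.3,

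$$E\sum_{T_i\in\mathcal C}(x_i-\tilde x_i)(z_i-\tilde z_i)$$

is then bounded away from zero along the subsequence. But (6.11) also holds for the sample of size $n'$, and it shows that this expectation is $o(nM^{-q})=o(1)$. This is a contradiction.

*Step 3: In the limit, $z_{\mathcal C}=\tilde z_{\mathcal C}$ almost surely.* Comparison with the zero spline, together with (6.10), gives $\sum\rho(x_i)\le\sum\rho(y_i)$ and $\sum\rho(\tilde x_i)\le\sum\rho(e_i)$. Consequently $E(|g|_1+|\tilde g|_1)=O(n)$. For fixed $L$, the sum in Lemma 6.2(ii) thus has bounded expectation for both $g$ and $\tilde g$. Under alternative (i) of that lemma, $z_{\mathcal C}=\tilde z_{\mathcal C}=0$.

So for every $\varepsilon'>0$ there is an $L'$ such that, for large $n$, the following has conditional probability at least $1-\varepsilon'$. Either $z_{\mathcal C}=\tilde z_{\mathcal C}=0$, or both vectors belong to solutions of their cell problems whose polynomials are bounded by $L'$. This is a closed condition. By the portmanteau theorem, it has probability at least $1-\varepsilon'$ in the limit.

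In view of Step 2, the limiting vectors are almost surely either both zero or both in $\partial F_{G,t}(e_{\mathcal C})$. The vector $e_{\mathcal C}$ has a fixed density and is independent of $(G,t)$, both before and after passage to the limit. When the convex function $F_{G,t}$ is finite, it is therefore almost surely differentiable at $e_{\mathcal C}$. Hence the two vectors coincide. ∎

The remaining argument is common to both theorems. In case (c) only, we replace $F$ by the convex function $F^\circ$ obtained by adding the constraint $|g|_\infty\le1$ to (2.1). We then compute $\psi$, $A_n$ and $B_n$ from $F^\circ$. In all other cases put $F^\circ=F$. By Lemma 6.1 and $F\le F^\circ$, the values and gradients of the two functions at $e+\delta$ agree with probability tending to one, for any admissible $\delta$.

In every case, all subgradients of $F^\circ$ satisfy

$$|\psi_i(y)-\Psi(y_i)|\le C,\qquad y\in R^n. \tag{6.12}$$

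In particular, (6.1) applies to $\psi_i$ as a function of $y_i$. Define

$$\Delta(u)=F^\circ(e+R-Vu/\sqrt n)-F^\circ(e+R).$$

LEMMA 6.5. *Under the conditions of either theorem, the following hold.*

(i) *$E\{\psi_1(e+\delta)-\psi_1(e)\}^2\to0$ for every admissible $\delta$.*

(ii) *Let $\Lambda_n$ be $n^{-1}\sum\Sigma(T_i)\psi_i(e)^2$, or $n^{-1}\sum\Sigma(T_i)\ell(e_i)\psi_i(e)$ with $\ell$ bounded. Then $\Lambda_n-E(\Lambda_n\mid\mathbf T)\to0$ in $L_1$.*

(iii) *For each $u$, $F(Y-X\beta_0-Xu/\sqrt n)-F(Y-X\beta_0)=\Delta(u)+o_p(1)$.*

*Proof.* Under Theorem 3.2, Lemma 6.1, exchangeability and (6.12) give

$$E\{\psi_1(e+\delta)-\Psi(e_1)\}^2\to0. \tag{6.13}$$

This proves (i), and (ii) follows from the law of large numbers.

Under Theorem 3.1, (i) follows from Lemma 6.4, applied to $\delta$ and to $0$. That lemma also implies

$$\lim_{\eta\to0}\limsup_n\,n^{-1}E|\psi(e)-\psi^\eta(e)|_1=0.$$

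It is therefore enough to prove (ii) with $\psi^\eta$ in place of $\psi$, for fixed $\eta$. For any two vectors $e$ and $e'$, monotonicity of $\partial\rho$, (6.10) and orthogonality to $\mathcal S$ give

$$\eta|\psi^\eta(e)-\psi^\eta(e')|^2\le(e-e')^\top\{\psi^\eta(e)-\psi^\eta(e')\}\le C|e-e'|_1.$$

Let $\mathcal H$ be the set of vectors whose $\lceil n^{2/3}\rceil$ largest absolute coordinates sum to at most $n\varepsilon_n$. Since $E|e_1|<\infty$, we can choose $\varepsilon_n\to0$ so that $P(e\in\mathcal H)\to1$. If two vectors of $\mathcal H$ differ in at most $n^{2/3}$ coordinates, the corresponding values of $\Lambda_n$ differ by $o(1)$, uniformly in $\mathbf T$.

By the bounded differences inequality, two sets whose product measures are bounded away from zero lie within Hamming distance $O(\sqrt n)$. Apply this, given $\mathbf T$, to the lower and upper tails of an entry of $\Lambda_n$, each intersected with $\mathcal H$. It shows that any two fixed conditional quantiles of that entry differ by $o(1)$. Since $\Lambda_n$ is bounded, (ii) follows.

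For (iii), use (6.2). By convexity, the effect of removing $Q$ lies between two numbers of the form $-n^{-1/2}u^\top Q^\top\psi(e+\delta)$, with $\delta$ admissible. In Theorem 3.1 and in case (a), these are $O(\sqrt nM^{-s})=o(1)$. In cases (b) and (c), $n^{-1/2}Q^\top\Psi(e)=O_p(M^{-s})$. By Lemma 6.1, the remainder is

$$O_p(M^{-s}D)=O_p(M^{q/2-s}+\sqrt nM^{-r-s})=o_p(1).\qquad∎$$

The quadratic expansion is obtained from an integration by parts in the manner of Stein's method. Put $S_n=n^{-1/2}\sum V_i\psi_i(e)$.

LEMMA 6.6. *Under the conditions of either theorem, for each $u$,*

$$\Delta(u)+u^\top S_n-\tfrac12u^\top A_nu\to0\quad\text{in }L_1.$$

*Under the conditions of Theorem 3.2, $A_n\to a_0\Sigma$ and $B_n\to b_0\Sigma$ in probability.*

*Proof. Step 1: The linear part.* Let $\delta_i=-V_i^\top u/\sqrt n$, and let $y^t$ have coordinates $e_j+R_j+\delta_j1\{U_j<t\}$. Let $\varphi_i(x)$ be the right partial derivative $\psi_i(y^{U_i})$, evaluated with $e_i$ replaced by $x$. Adding the $\delta_i$ one at a time, in the order of the $U_i$, gives

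$$\Delta(u)=\sum_i\delta_i\varphi_i(e_i)+W(u),$$

where

$$W(u)=\sum_iW_i(e_i),\qquad W_i(x)=\int_0^{\delta_i}\{\varphi_i(x+t)-\varphi_i(x)\}\,dt\ge0.$$

The difference $\varphi_1(e_1)-\psi_1(e)$ is bounded, by (6.12) and the boundedness of either $\Psi$ or $R_1$. By Lemma 6.5(i) and dominated convergence,

$$E\{\varphi_1(e_1)-\psi_1(e)\}^2=\int_0^1E\big[\{\psi_1(y^t)-\psi_1(e)\}^2\bigm|U_1\ge t\big]\,dt\to0. \tag{6.14}$$

Given $e$, $\mathbf T$ and the $U_j$, the terms $\delta_i\{\varphi_i(e_i)-\psi_i(e)\}$ are martingale differences in the order of the $U_i$. Since $\Sigma(t)$ is bounded, (6.14) shows that

$$\Delta(u)+u^\top S_n-W(u)\to0\quad\text{in }L_2. \tag{6.15}$$

Moreover, (6.1) gives

$$\int|f_0(x)|W_i(x)\,dx\le C\delta_i^2\|f_0\|_*,\qquad EW(u)\le C|u|^2,\qquad0\le a_i\le C. \tag{6.16}$$

*Step 2: Integration by parts.* Let $\chi=\chi_n$ be a function of the sample with $|\chi|\le1$. Call it *insensitive* if, for every compact interval $J\subset\{f>0\}$, its oscillation as $e_i$ ranges over $J$ has expectation tending to zero, uniformly in $i$. We claim that for every insensitive $\chi$,

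$$E\big[\chi\{W(u)-\tfrac12u^\top A_nu\}\big]\to0. \tag{6.17}$$

Given $\varepsilon>0$, choose a smooth $f_1$ with compact support in $\{f>0\}$ and $\|f-f_1\|_*\le\varepsilon$. By Condition 3, such a function is obtained by mollifying $(f-\varepsilon')_+$ for a small $\varepsilon'$. The function $\ell=-f_1'/f$, taken to be zero off the support of $f_1$, is bounded. Cover that support by the interiors of finitely many disjoint compact intervals $J\subset\{f>0\}$. Let $O_i$ be the sum over these intervals of the oscillations of $\chi$ in $e_i$.

Fix all variables except $e_i=x$. By (6.16), replacing $f$ by $f_1$ in $\int f\chi W_i\,dx$ costs at most $C\varepsilon\delta_i^2$. Freezing $\chi$ at one point of each $J$ then costs at most $CO_i\delta_i^2$. By (6.1) and integration by parts,

$$\int_Jf_1W_i\,dx=\frac{\delta_i^2}2\Big\{-\int_Jf_1'\varphi_i\,dx+O(\min(1,|\delta_i|))\Big\}.$$

Since $\varphi_i$ is bounded on $J$, we can restore $\chi$ inside the last integral at a cost of order $O_i\delta_i^2$. Altogether,

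$$\Big|\int f\chi\,\{W_i-\tfrac12\delta_i^2\ell\varphi_i\}\,dx\Big|\le\delta_i^2\big[C\varepsilon+C_\varepsilon\{O_i+\min(1,|\delta_i|)\}\big].$$

The variables $n\delta_i^2$ have a fixed integrable law. Summing over $i$ and using (6.14), we get

$$E\{\chi W(u)\}=\frac12E\Big\{\chi\,\frac1n\sum_i(V_i^\top u)^2\ell(e_i)\psi_i(e)\Big\}+O(\varepsilon)+o(1).$$

The weights $\ell(e_i)\psi_i(e)$ are bounded functions of $(e,\mathbf T)$. By the law of large numbers conditional on $(e,\mathbf T)$, we may replace $(V_i^\top u)^2$ by $u^\top\Sigma(T_i)u$. By Lemma 6.5(ii), we may then replace the average by its conditional expectation given $\mathbf T$. Finally, integration by parts and (6.1) give

$$E\{\ell(e_i)\psi_i(e)\mid\mathbf T\}=E\Big\{\int f_1\,d_x\psi_i\Bigm|\mathbf T\Big\}=a_i+O(\varepsilon). \tag{6.18}$$

Letting $\varepsilon\to0$ proves (6.17).

*Step 3: The choice of $\chi$.* Fix $\tau\in(0,1)$ and put

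$$Z=\Delta(u)-\tau^{-1}\Delta(\tau u)-\tfrac12(1-\tau)u^\top A_nu,\qquad\chi=\max\{-1,\min(Z,1)\}.$$

As a function of $e_i$, $\Delta(u)$ is locally absolutely continuous, with derivative $\psi_i(e+R+\delta)-\psi_i(e+R)$. Its expected oscillation over $J$ is thus at most

$$(\min_Jf)^{-1}E|\psi_i(e+R+\delta)-\psi_i(e+R)|,$$

which tends to zero by Lemma 6.5(i). The same holds for $\Delta(\tau u)$, and $A_n$ does not depend on $e$. So $\chi$ is insensitive.

Write $\bar W(u)=W(u)-\frac12u^\top A_nu$. The linear terms cancel in $Z$, so by (6.15), $Z-\bar W(u)+\tau^{-1}\bar W(\tau u)\to0$ in $L_1$. Applying (6.17) at $u$ and at $\tau u$ gives

$$E\min(Z^2,|Z|)=E\chi Z\to0.$$

Hence $E|Z|\to0$. By (6.16), $\tau^{-1}E|\bar W(\tau u)|\le C\tau|u|^2$. Since $\tau$ is arbitrary, $E|\bar W(u)|\to0$. With (6.15), this proves the first assertion.

Under Theorem 3.2, the limit of $B_n$ follows from (6.13). The limit of $A_n$ follows from (6.13), (6.18) and $E\{\ell(e_1)\Psi(e_1)\}=a_0+O(\varepsilon)$. ∎

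It remains to exclude degeneracy when $\kappa>0$. Call a cell *isolated* if it contains exactly $d+1$ design points and there are no others in the supports of its $d$ B-splines.

LEMMA 6.7. *Assume Conditions 1 and 2 and $K/n\to\kappa\in(0,\infty)$. If $T_i$ is in an isolated cell, let $\gamma_i$ be a fixed, almost everywhere positive function of its rescaled position and those of the other $d$ points in the cell. Otherwise let $\gamma_i=0$. Then, for some $c>0$, $n^{-1}\sum\gamma_i\Sigma(T_i)\ge cI_p$ with probability tending to one.*

*Proof.* We may assume that $\gamma_i\le1$. Given $T_1$, its cell is isolated with probability bounded away from zero, and the other $d$ rescaled positions then have a density bounded away from zero. Thus $E(\gamma_1\mid T_1)\ge c\bar\gamma(t_1)$. Here $t_1$ is the rescaled position of $T_1$, and $\bar\gamma$ is a fixed function that is positive almost everywhere.

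Both $\Sigma(t)$ and the density of $t_1$ are bounded. For small $\varepsilon$ we therefore have $E[\Sigma(T_1)1\{\bar\gamma(t_1)\ge\varepsilon\}]\ge\Sigma/2$, and so $E\{\gamma_1\Sigma(T_1)\}\ge c\varepsilon\Sigma/2$. Moving one design point changes a bounded number of the $\gamma_i$. By the Efron–Stein inequality, each entry of the average has variance $O(1/n)$. ∎

*Proof of Theorems 3.1 and 3.2.* The matrices $A_n$ and $B_n$ are bounded, by (6.16) and (6.12). Under Theorem 3.2, Lemma 6.6 shows that they have nonsingular limits.

Under Theorem 3.1, an isolated cell $\mathcal C$ contributes a separate summand to $F$, namely the minimal loss of a polynomial fit to its $d+1$ points. For almost all positions, any $d$ of these points determine a polynomial in $\mathcal P$. The summand then has the form $\Phi(v^\top y_{\mathcal C})$. Here $v$ is orthogonal to the polynomials and has no zero entry, and $\Phi$ is convex and tends to infinity in both directions. Hence $\psi_i$ is a nonconstant function of $y_i$ for each point in the cell. Since $f>0$, both $a_i$ and $b_i$ are positive, and they depend only on the positions in the cell. Lemma 6.7 now bounds the eigenvalues of $A_n$ and $B_n$ from below.

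In both theorems, Lemmas 6.5(iii) and 6.6 give

$$F(Y-X\beta_0-Xu/\sqrt n)-F(Y-X\beta_0)=-u^\top S_n+\tfrac12u^\top A_nu+o_p(1). \tag{6.19}$$

Add $u^\top S_n+\frac12u^\top(CI_p-A_n)u$ to the left side, with $C$ large. The result is convex and converges pointwise in probability to $C|u|^2/2$. For convex functions such convergence is uniform on compact sets (Pollard, 1991), so (6.19) holds uniformly on compact sets.

We have $S_n=O_p(1)$, and the quadratic in (6.19) is minimized at $A_n^{-1}S_n$. Comparing the criterion at that point with its values on a small sphere around it, and using convexity, proves the representation (3.1).

Given $(e,\mathbf T)$, $S_n$ is a sum of independent centered vectors. Its conditional covariance is $B_n+o_p(1)$, by Lemma 6.5(ii). The conditional Lindeberg condition holds in probability, because $|V_i\psi_i(e)|\le|V_i|\{C+|\Psi(e_i)|\}$ and this bound has a fixed law with a finite second moment. Since $A_n$ and $B_n$ are functions of $\mathbf T$, (3.2) follows. Under Theorem 3.2 we have $\Omega_n\to\sigma^2\Sigma^{-1}$ in probability, which gives (3.3). ∎

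*Proof of Corollary 5.1.* By (3.1) and the uniform version of (6.19), $\hat\Delta(u)=\frac12u^\top A_nu+o_p(1)$. Hence $\hat A=A_n+o_p(1)$.

With probability arbitrarily close to one, $\bar\beta$ is one of a bounded number of nonrandom grid points within $O(n^{-1/2})$ of $\beta_0$. By (6.2), each of these corresponds to an admissible perturbation, so Lemma 6.5(i) applies to its scores. Also, with probability tending to one, $\hat\psi_i^2\le C\{1+\Psi(e_i)^2\}$ for all $i$. This bound is integrable and independent of $(X,\mathbf T)$. We may therefore replace $\hat\zeta$ by $\zeta$, and then $\hat\psi$ by $\psi(e)$, to obtain

$$\hat B=n^{-1}\sum\psi_i(e)^2V_iV_i^\top+o_p(1).$$

By the conditional law of large numbers and Lemma 6.5(ii), this is $B_n+o_p(1)$. ∎

*Proof of Proposition 5.1.* Here $\sigma^2=1$. Let $\ell$ be the vector of signs of the errors. Let $\bar a$ and $\bar b$ be the averages of $a_1,\dots,a_n$ and $b_1,\dots,b_n$, and put $\nu=n^{-1}\mathrm{tr}(I-\Pi)$.

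Each isolated cell contributes $d$ to $\mathrm{tr}\,\Pi$ and one to $\mathrm{tr}(I-\Pi)$. By Lemma 6.7, $\nu$ stays away from zero and one with probability tending to one. Moreover,

$$\hat\Sigma_n=n^{-1}V^\top(I-\Pi)V+o_p(1)=\nu\Sigma+o_p(1).$$

Indeed, the off-diagonal part of the quadratic form has conditional variance $O(1/n)$, and the diagonal part obeys the law of large numbers.

Integration by parts gives $a_i=E\{\ell_i\psi_i(e)\mid\mathbf T\}$. Since $\psi(e)\perp\mathcal S$,

$$\bar b-\bar a^2/\nu=\min_{x\in R}\,n^{-1}E\{|\psi(e)-x(I-\Pi)\ell|^2\mid\mathbf T\}\ge n^{-1}\sum_iE\{\mathrm{Var}(\psi_i(e)\mid\ell,\mathbf T)\mid\mathbf T\}.$$

On an isolated cell, $\psi_i(e)=\mathrm{sgn}(v^\top e_{\mathcal C})v_i/|v|_\infty$, with $v$ as in the proof of Theorem 3.1. The vector $v$ has entries of both signs, because it is orthogonal to the constants. So $v^\top e_{\mathcal C}$ takes either sign with positive probability even when all the errors in the cell are positive. The corresponding terms on the right are therefore positive.

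By Lemma 6.7, $\bar b-\bar a^2/\nu\ge c$ with probability tending to one. Since $\bar b\le1$,

$$\Omega_n=\bar b\,\bar a^{-2}\Sigma^{-1}\ge(1-c)^{-1}(\nu\Sigma)^{-1}.$$

Both inequalities of the proposition follow, after decreasing $c$. ∎
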